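# Low-rank iterative refinement with stochastic rounding can contract faster than the unit roundoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision iterative refinement builds a low-rank approximation by repeatedly compressing a residual in low precision. Its known contraction factor exceeds the low precision unit roundoff $u_\ell$ and grows with the dimensions. We prove a factor that decreases with them. Consider an $m\times n$ matrix with $m\le n$, a target rank $r$, and a sketch width $w$ between a constant multiple of $r$ and $m$. Our method rounds the operands of its large products stochastically and accumulates these products in high precision. With $q+1$ such products per step, $1\le q\le1+\ln(m/w)$, the contraction factor is $\phi=O(u_\ell(w/m)^{1/2-1/(2q)})$ plus a high precision term. This holds whenever $\phi\le1/2$, with a failure probability per step exponentially small in $w$, and needs no singular value gap or incoherence. All iterates have rank at most $r$. The limiting error is within a factor $1+O(\sqrt{r/w}+\phi)$ of the best possible, up to high precision rounding. Conversely, for accuracies that are not doubly exponentially small in $n$, no method that sees the matrix only through such rounded residuals has a worst-case rate below a constant times $u_\ell\sqrt{r/(m\ln(2m/r))}$. The upper bound extends to tensors, assuming one stable high precision recompression. The constants are absolute but very large, so the results are asymptotic.

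**Key words.** Low-rank approximations, mixed precision algorithms, iterative refinement, stochastic rounding, randomized SVD, tensor decompositions.

**AMS subject classifications.** 65F55, 65G50, 68W20, 15A69

## 1. Introduction

A low-rank approximation (LRA) replaces a large matrix or tensor by a few small factors. Most of the work of computing it goes into matrix products, and current hardware performs these much faster on short numbers than on long ones. This raises the question of how much accuracy one low precision pass over the data can deliver.

Baboulin, Kaya, Mary, and Robeyns [2] obtain high accuracy by iterative refinement. They compress the residual in low precision, add the result to the current factors, and recompress in high precision. Their main theorem [2, Thm. 2.1] shows that the error contracts at each step by

$$\phi=\varepsilon_\ell+b_1u_\ell+O(u). \tag{1.1}$$

Here $u_\ell$ and $u$ are the low and high unit roundoffs, $\varepsilon_\ell\ge u_\ell$ is the truncation threshold of the LRA kernel, and $b_1$ is the stability constant of that kernel. For rank $r$, they give $b_1$ of order $mr^{3/2}$ for pivoted QR and $m\sqrt n\,r$ for the randomized SVD. The guarantee therefore lapses once the dimensions are large relative to $1/u_\ell$. The theorem does not bound the ranks of the iterates, and for tensors it assumes the stability of the low precision kernel.

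Other analyses of low precision LRA that we know also have error terms of order at least $u_\ell$. They include those of the randomized SVD [10], of a preconditioned HOSVD [8], and of factors stored in low precision [13]. Refinement followed by rank truncation is studied by Pan, Luan, and Go [22], and recompression is an established means of rank control in iterative solvers [3]. Stochastic rounding has recently been analyzed within refinement for linear systems [19].

The idea closest to ours is due to Achlioptas and McSherry [1]. Independent quantization errors have a small spectral norm, so an exact truncated SVD of a quantized matrix discards most of them. We also use the known principle that recentering a quantizer on the current estimate gives geometric convergence, as in one-bit sensing [4, 14] and low precision optimization [12]. These works do not analyze an LRA kernel that itself runs on quantized operands. Our analysis of such a kernel starts from the usual argument for subspace iteration [16] and its noisy version [17].

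In this paper we replace (1.1) by

$$\phi=Cu_\ell\Big(\frac wm\Big)^{\frac12-\frac1{2q}}+O(u), \tag{1.2}$$

where $C$ is an absolute constant and the $O(u)$ term depends polynomially on the dimensions. The result (Theorem 3.3) holds with high probability when $Cr\le w\le m\le n$, $1\le q\le 1+\ln(m/w)$, and $\phi\le1/2$. Three products per step give a low precision term $O(u_\ell(w/m)^{1/4})$, and logarithmically many give $O(u_\ell\sqrt{w/m})$. In particular, once $m/w$ exceeds an absolute constant and $u$ is small enough, every low precision suffices, even one restricted to the digits $-1,0,1$. The iterates keep rank at most $r$ and reach a nearly optimal error.

The improvement requires a specific kernel, with stochastic rounding and high precision accumulation. Some additional structure is unavoidable: the kernel $E\mapsto(1-\varepsilon_\ell)E$ satisfies the assumption of [2] and contracts by exactly $\varepsilon_\ell$. We also prove that $u_\ell\sqrt{r/m}$ is the best possible rate from such rounded residuals, up to a factor of order $\sqrt{\ln(2m/r)}$, for accuracies of at least $2^{-2^n}$ (Theorem 5.1). Methods that sketch the input directly in high precision, such as [9], lie outside this model.

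Section 2 analyzes refinement under a weak assumption on the kernel. Section 3 constructs the kernel and proves (1.2). Section 4 treats tensors, section 5 proves the lower bound, and section 6 concludes.

### 1.1. Notations

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For a matrix $M$, we denote by $[M]_r$ a best rank-$r$ approximation and set $\tau_r(M)=\|M-[M]_r\|$. We use the norm

$$\|M\|_{(s)}=\max\{\langle M,Z\rangle:\ \operatorname{rank}Z\le s,\ \|Z\|\le1\}=\|[M]_s\|,$$

which is at most $\min(\|M\|,\sqrt s\,\|M\|_2)$. The numerical rank $\operatorname{Rank}(X,\varepsilon)$ is the least $r$ with $\tau_r(X)\le\varepsilon\|X\|$. Low-rank matrices are stored as factors and identified with the exact product of these factors. The letter $C$ denotes absolute constants. Overflow and underflow are assumed not to occur.

## 2. Iterative refinement at fixed rank

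Let $X\in\mathbb R^{m\times n}$ with $m\le n$. The following method is that of [2], except that it recompresses to a prescribed rank.

**Algorithm 2.1.** Iterative refinement at rank $r$.

Set $F_0=0$. For $k=0,1,\dots$:

1. Compute $E=X-F_k$ in precision $u$.
2. Compute $G=\mathrm{Lra}(E)$ using precision $u_\ell$, with $G=0$ if $E=0$.
3. Compute $F_{k+1}=\mathrm{Recompress}(F_k+G,r)$ in precision $u$.

Thus $F_k$ results from $k$ calls to the kernel. Step 3 removes most of any error that is spread over many singular directions. We should therefore measure the kernel error only along its few dominant directions.

### 2.1. Error analysis

We describe the high precision operations by one parameter $b\ge1$, with $bu\le1$. First, the computed residual satisfies

$$\|E-(X-F_k)\|\le bu(\|X\|+\|F_k\|). \tag{2.1}$$

Second, $F_{k+1}$ has rank at most $r$ and, for some matrix $Z$,

$$\max\big(\|Z\|,\ \|F_{k+1}-[F_k+G+Z]_r\|\big)\le bu(\|F_k\|+\|G\|). \tag{2.2}$$

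These are the standard bounds, with $b$ polynomial in the dimensions, for matrix multiplication and for recompression by Householder QR and a backward stable SVD [18]. They apply because each low-rank matrix is stored with one numerically orthonormal factor.

Our assumption on the kernel is that, for some $\phi_0,\delta_0\in[0,1]$,

$$\|E-G\|_{(2r)}\le\phi_0\|E\|+\delta_0\tau_{2r}(E),\qquad \|G\|\le4\|E\|. \tag{2.3}$$

In the Frobenius norm, the kernel assumption of [2] implies (2.3) with $\phi_0=\varepsilon_\ell+b_1u_\ell$ and $\delta_0=0$, whenever this $\phi_0$ is at most $1$.

The next lemma is a form of the basic inequality of rank-constrained least squares; see, for example, [7].

**Lemma 2.1.** *For all $X$ and $Z$, we have $\|X-[X+Z]_r\|\le\tau_r(X)+2\|Z\|_{(2r)}$.*

*Proof.* Put $F=[X+Z]_r$, $e=\|X-F\|$, and $\tau=\tau_r(X)$. Expanding $\|X+Z-F\|^2\le\|X+Z-[X]_r\|^2$ gives

$$e^2-\tau^2\le2\langle Z,F-[X]_r\rangle\le2\|Z\|_{(2r)}(e+\tau).$$

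Divide by $e+\tau$ unless it is zero. ∎

**Theorem 2.2.** *Suppose that (2.1)–(2.3) hold in the first $k$ steps and that $\phi=2\phi_0+39bu<1$. Then*

$$\|X-F_k\|\le\phi^k\|X\|+\frac{(1+2\delta_0)\tau_r(X)+39bu\|X\|}{1-\phi}.$$

*Proof.* Consider one step from $F$ to $F_+$. Put $e=\|X-F\|$, $\tau=\tau_r(X)$, and $\zeta=bu(\|X\|+e)$. By (2.1), $\|E-(X-F)\|\le2\zeta$. Since $[X]_r-F$ has rank at most $2r$,

$$\|E\|\le e+2\zeta,\qquad \tau_{2r}(E)\le\tau+2\zeta.$$

Moreover $\|F\|+\|G\|\le\|X\|+e+4(e+2\zeta)\le9(\|X\|+e)$, so the right-hand side of (2.2) is at most $9\zeta$. Writing

$$F+G+Z-X=(G-E)+(E-(X-F))+Z,$$

we obtain $\|F+G+Z-X\|_{(2r)}\le\phi_0e+\delta_0\tau+15\zeta$. Lemma 2.1 and (2.2) now give

$$\|X-F_+\|\le(1+2\delta_0)\tau+2\phi_0e+39\zeta=\phi e+(1+2\delta_0)\tau+39bu\|X\|.$$

Iterating from $F_0=0$ proves the claim. ∎

## 3. Application to matrix low-rank approximation

We now construct a kernel for which $\phi_0$ can be much smaller than $u_\ell$.

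### 3.1. Randomized subspace iteration in low precision

Let $u_\ell=2^{-t}$ with $t\ge1$. A *word* is an integer of absolute value less than $2^t$. Such integers are exact in a floating-point format with $t$ significand bits. The low precision operation is to multiply two words, scale by a power of two, and add the result to a high precision accumulator, as in the block FMA model [5].

For a nonzero $M\in\mathbb R^{n_1\times n_2}$, we define $\mathrm{Round}(M)$ as follows. A fixed rule selects a power of two $h$ with

$$\frac{u_\ell\|M\|}{\sqrt{n_1n_2}}\le h\le\frac{4u_\ell\|M\|}{\sqrt{n_1n_2}}. \tag{3.1}$$

The factor $4$ leaves room for an inexact norm. Each entry is then rounded independently to one of its two neighbors in $h\mathbb Z$, with the probabilities that make the rounding unbiased. The errors are independent, have mean zero, and each lies in an interval of length $h$. Also, $\|\mathrm{Round}(M)\|\le3\|M\|$.

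An entry too large for one word is split into base-$2^t$ digits of the same sign, in the spirit of [21]. The extra words extend the range without refining the grid. Section 3.3 shows that they increase the number of word multiplications by only a constant factor.

**Algorithm 3.1.** Low precision kernel with width $w\le m$ and $q$ passes.

1. Set $A=\mathrm{Round}(E)$. Let $A_i=A$ for odd $i$ and $A_i=A^T$ for even $i$.
2. Draw $W_0=\Omega\in\mathbb R^{n\times w}$ with independent uniform $\pm1$ entries.
3. For $i=1,\dots,q$, compute $Y_i=A_iW_{i-1}$ from words, compute its orthonormal QR factor $\widehat Q_i$ in precision $u$, and set $W_i=\mathrm{Round}(\widehat Q_i)$.
4. Compute $B=W_q^TA_q$ from words.
5. Return the factors of $G=\widehat Q_qB$ if $q$ is odd, and of $G=(\widehat Q_qB)^T$ if $q$ is even.

We add two standard assumptions on precision $u$ [18, Chs. 3 and 19]. An accumulated product satisfies

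$$\|\mathrm{fl}(M_1M_2)-M_1M_2\|\le bu\|M_1\|\|M_2\|. \tag{3.2}$$

For each computed $Y_i$, there are a perturbation $\delta Y_i$ and a matrix $Q_i$ with $w$ orthonormal columns, both determined by $Y_i$, such that

$$\|\widehat Q_i-Q_i\|\le bu,\quad \|\delta Y_i\|\le bu\|Y_i\|,\quad \operatorname{range}(Y_i+\delta Y_i)\subseteq\operatorname{range}(Q_i). \tag{3.3}$$

No assumption is made on the behavior of the low precision errors beyond the definition of $\mathrm{Round}$.

### 3.2. Error analysis

We use two published probabilistic results.

- **Convex concentration** [6, Thm. 6.10]. A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $s$ with probability at most $e^{-s^2/2}$.
- **Smallest singular value** [25, Thm. 5.39]. Let a $w\times\kappa$ matrix have independent isotropic rows with sub-Gaussian norms bounded by an absolute constant. Its smallest singular value is at least $\sqrt w-C\sqrt\kappa-C\sqrt j$ with probability at least $1-2e^{-j}$.

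**Lemma 3.1.** *Let $N$ have independent mean-zero entries, each lying in an interval of length $h$. Let $S$ and $T$ be fixed, with $\operatorname{rank}T\le\kappa$. With probability at least $1-e^{-j}$,*

$$\|SNT\|_2\le h\|T\|_2\big(\|S\|+4\|S\|_2\sqrt{\kappa+j}\big).$$

*Proof.* For a unit vector $y$, the function $N\mapsto\|SNTy\|$ is convex with Lipschitz constant at most $\|S\|_2\|T\|_2$. Each entry has variance at most $h^2/4$, so the mean of this function is at most $h\|S\|\|T\|_2/2$. Apply convex concentration with $s=2\sqrt{\kappa+j}$ at every point of a $1/2$-net of the unit sphere in the row space of $T$. The net can be chosen with at most $5^\kappa$ points, and $5^\kappa e^{-2(\kappa+j)}\le e^{-j}$. Finally, $\|SNT\|_2$ is at most twice the maximum over the net. ∎

The main difficulty is that rounding $\widehat Q_i$ may perturb it by a constant relative amount, while the initial overlap with the wanted subspace is small. The next lemma shows that the iteration nevertheless finds the large singular directions.

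**Lemma 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $E\ne0$, $w\le m$, $1\le q\le1+\ln(m/w)$, and let $j$ be an integer with $1\le j\le c_0w$. Assume (3.2) and (3.3), and define*

$$\rho=\frac1{76}\Big(\frac wm\Big)^{\frac1{2q}},\qquad \eta=\frac{28u_\ell\|E\|}{\sqrt m},\qquad \nu=57bu\sqrt n\,\|E\|,$$

$$\theta=\frac{\tau_j(E)}{\sqrt j}+\frac\eta\rho+\nu\sqrt{\frac mj}.$$

*With probability at least $1-(3q+2)e^{-j}$,*

$$\|A-E\|_2\le\eta\qquad\text{and}\qquad\|(I-Q_qQ_q^T)A_q\|_2\le171\,\theta.$$

*Proof.* We take $c_0\le76^{-2}$, so that $\sqrt{j/m}\le\rho$. Two further smallness conditions on $c_0$ appear below.

*Step 1: the singular values.* By Lemma 3.1 and (3.1),

$$\|A-E\|_2\le h(\sqrt m+4\sqrt{n+j})\le7h\sqrt n\le\eta,$$

except with probability $e^{-j}$. Fix such an $A$.

Split a full SVD of $A$ into three diagonal blocks. The block $\Sigma_1$ holds the $\kappa$ singular values above $\theta$. The block $\Sigma_2$ holds those in $(2\rho\theta,\theta]$. The possibly rectangular block $\Sigma_3$ holds the rest.

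A singular value in the first two blocks exceeds $2\eta$, so Weyl's inequality gives $\sigma_i(A)\le2\sigma_i(E)$ for it. Summing $\min(\sigma_i(A),\theta)^2$ over these two blocks yields

$$\kappa\theta^2+\|\Sigma_2\|^2\le j\theta^2+4\tau_j(E)^2\le5j\theta^2.$$

Consequently,

$$\kappa\le5j,\quad \|\Sigma_2\|_2\le\theta,\quad \|\Sigma_2\|\le\sqrt{5j}\,\theta,\quad \|\Sigma_3\|_2\le2\rho\theta,\quad \|\Sigma_3\|\le2\rho\theta\sqrt m. \tag{3.4}$$

If $\kappa=0$ there is nothing more to prove, so assume $\kappa\ge1$. Superscripts $(1),(2),(3)$ will denote row blocks in the left or right singular basis, as appropriate. In these bases every $A_i$ is block diagonal, with $\Sigma_3$ transposed for even $i$.

*Step 2: the computed subspaces.* Put $\Delta_i=W_i-\widehat Q_i$. Since $\|\widehat Q_i\|\le2\sqrt w$, the grid spacing for $W_i$ satisfies

$$h_i\le8u_\ell/\sqrt m\le4/\sqrt m. \tag{3.5}$$

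Use (3.2), (3.3), $\|A\|\le3\|E\|$, and $\|W_i\|\le6\sqrt w$ for $i\ge1$. They give matrices $R_i$ such that

$$\begin{aligned}
\operatorname{range}(A\Omega+R_0)&\subseteq\operatorname{range}(Q_1),&\|R_0\|&\le\nu\sqrt w,\\
\operatorname{range}(A_{i+1}(Q_i+\Delta_i)+R_i)&\subseteq\operatorname{range}(Q_{i+1}),&\|R_i\|&\le\nu.
\end{aligned} \tag{3.6}$$

Only these norm bounds on $R_i$ will be used. Note that $\nu\le\theta\sqrt{j/m}\le\rho\theta$.

*Step 3: a scalar recurrence.* Set $\gamma=50\sqrt{j/m}$, $\alpha_1=41$, and $\beta_1=88\rho\sqrt{m/w}$. Define

$$c_i=1+\alpha_i+\beta_i,\qquad 1+\alpha_{i+1}=\frac{1+\alpha_i}{1-\gamma c_i},\qquad \beta_{i+1}=\frac{19\rho c_i}{1-\gamma c_i}. \tag{3.7}$$

With $\lambda=38\rho\le1/2$, we claim that

$$c_i\le168+3\lambda^i\sqrt{m/w},\qquad 1\le i\le q. \tag{3.8}$$

This holds for $i=1$. Suppose it holds up to $i$. Since $q\sqrt{w/m}\le2$,

$$\gamma\sum_{l\le i}c_l\le50\sqrt{j/w}\,\big(168q\sqrt{w/m}+3\big)\le\tfrac12,$$

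provided $c_0$ is small enough. Hence $\prod_{l\le i}(1-\gamma c_l)\ge1/2$. It follows that $1+\alpha_{i+1}\le84$ and $\beta_{i+1}\le\lambda c_i$, which proves (3.8) for $i+1$. In particular $\gamma c_i\le1/2$ throughout. Since $\lambda^q\sqrt{m/w}=2^{-q}$, we have $c_q\le171$.

We will show that $\operatorname{range}(Q_i)$ contains the $\kappa$ columns of a matrix $M_i$ with

$$M_i^{(1)}=I,\qquad\|M_i^{(2)}\Sigma_1\|_2\le\alpha_i\theta,\qquad\|M_i^{(3)}\Sigma_1\|_2\le\beta_i\theta. \tag{3.9}$$

Because $\|\Sigma_1^{-1}\|_2\le1/\theta$, this implies $\|M_i^{(2)}\|_2\le\alpha_i$, $\|M_i^{(3)}\|_2\le\beta_i$, and $\|M_i\|_2\le c_i$.

We construct each $M_i$ by the same normalization. If $Z^{(1)}=\Sigma_1(I+D)$ with $\|D\|_2<1$, then $M=Z(I+D)^{-1}\Sigma_1^{-1}$ satisfies

$$M^{(1)}=I,\qquad\|M^{(l)}\Sigma_1\|_2\le\frac{\|Z^{(l)}\|_2}{1-\|D\|_2}\quad(l=2,3). \tag{3.10}$$

*Step 4: the first pass.* The columns of $\Omega^{(1)}$ are independent, isotropic, and sub-Gaussian. For $c_0$ small enough, the singular value bound quoted above shows that $\Omega^{(1)}$ has a right inverse $K_0$ with $\|K_0\|_2\le2/\sqrt w$. Lemma 3.1 with $h=2$, together with (3.4), gives

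$$\|\Sigma_2\Omega^{(2)}\|_2\le10\theta\sqrt w,\qquad\|\Sigma_3\Omega^{(3)}\|_2\le21\rho\theta\sqrt m.$$

These three bounds fail with total probability at most $4e^{-j}$.

Take $Z=(A\Omega+R_0)K_0$. Since $\|R_0K_0\|_2\le2\rho\theta$, we have

$$\|D\|_2\le2\rho\le\tfrac12,\qquad\|Z^{(2)}\|_2\le(20+2\rho)\theta,\qquad\|Z^{(3)}\|_2\le44\rho\theta\sqrt{m/w}.$$

Then (3.10) gives (3.9) for $i=1$.

*Step 5: the later passes.* Assume (3.9) for some $i<q$, and put $K_i=Q_i^TM_i$. Then $Q_iK_i=M_i$, $\|K_i\|_2\le c_i$, and $\operatorname{rank}K_i\le5j$. The matrix $K_i$ is fixed before $\Delta_i$ is drawn. We may therefore apply Lemma 3.1 conditionally on the past. With (3.4) and (3.5), it gives

$$\begin{aligned}
\|(\Delta_iK_i)^{(1)}\|_2&\le49\sqrt{j/m}\,c_i,\\
\|\Sigma_2(\Delta_iK_i)^{(2)}\|_2&\le49\sqrt{j/m}\,\theta c_i,\\
\|\Sigma_3(\Delta_iK_i)^{(3)}\|_2&\le16\rho\theta c_i,
\end{aligned}$$

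except with probability $3e^{-j}$.

Take $Z=A_{i+1}(M_i+\Delta_iK_i)+R_iK_i$. By (3.6), its columns lie in $\operatorname{range}(Q_{i+1})$. Here

$$D=(\Delta_iK_i)^{(1)}+\Sigma_1^{-1}(R_iK_i)^{(1)},\qquad\|R_iK_i\|_2\le\theta\sqrt{j/m}\,c_i.$$

Therefore

$$\|D\|_2\le\gamma c_i,\qquad\|Z^{(2)}\|_2\le\theta(\alpha_i+\gamma c_i),\qquad\|Z^{(3)}\|_2\le\rho\theta(2\beta_i+17c_i)\le19\rho\theta c_i.$$

By (3.7) and (3.10), this proves (3.9) for $i+1$.

*Step 6: conclusion.* In the singular bases, the first block column of $A_q$ differs from $M_q\Sigma_1$ by at most $(\alpha_q+\beta_q)\theta$ in spectral norm. The projector $I-Q_qQ_q^T$ annihilates $M_q$. The remaining columns of $A_q$ form a matrix of spectral norm at most $\theta$. Thus $\|(I-Q_qQ_q^T)A_q\|_2\le c_q\theta\le171\theta$. The failure probabilities sum to at most $(1+4+3(q-1))e^{-j}$. ∎

We can now prove the main result.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $X\in\mathbb R^{m\times n}$, and let the integers $r\ge1$, $w$, and $q$ satisfy*

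$$Cr\le w\le m\le n,\qquad1\le q\le1+\ln(m/w).$$

*Run Algorithm 2.1 with Algorithm 3.1 as its kernel, under the high precision assumptions (2.1), (2.2), (3.2), and (3.3). Suppose that*

$$\phi:=Cu_\ell\Big(\frac wm\Big)^{\frac12-\frac1{2q}}+Cnbu\le\frac12.$$

*Then every iterate has rank at most $r$. For each $k$, with probability at least $1-6kq\,e^{-w/C}$,*

$$\|X-F_k\|\le(\phi^k+Cbu)\|X\|+\Big(1+C\sqrt{r/w}+2\phi\Big)\tau_r(X). \tag{3.11}$$

*Proof.* We verify (2.3) for one call, conditionally on all earlier calls. We may assume $E\neq0$. Set $j=\lfloor c_0w\rfloor$. For $C$ large enough, $j\ge2r$ and $j\ge c_0w/2\ge w/C$. If $q$ is even, transpose $E$ and $G$ in what follows. Write $P=Q_qQ_q^T$, and let $C'$ denote absolute constants independent of $C$.

The linear map $\Delta\mapsto\Delta^TA_q$, acting on vectorized matrices, has Frobenius norm $\sqrt w\|A\|$ and spectral norm $\|A\|_2$. Apply Lemma 3.1 to the vectorization of $\Delta_q$, with $T=1$. By (3.5), except with probability $e^{-j}$,

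$$\|\Delta_q^TA_q\|\le5h_q\sqrt w\,\|A\|\le120u_\ell\sqrt{w/m}\,\|E\|.$$

Together with (3.2) and (3.3), this gives

$$\|G-PA_q\|\le C'\big(u_\ell\sqrt{w/m}+bu\sqrt w\big)\|E\|. \tag{3.12}$$

Now decompose

$$E-G=(E-A_q)+(I-P)A_q+(PA_q-G).$$

By Lemma 3.2 and $\eta\le\theta$,

$$\|E-G\|_{(2r)}\le172\sqrt{2r}\,\theta+\|G-PA_q\|.$$

The three terms of $\sqrt r\,\theta$ satisfy

$$\sqrt{\frac rj}\,\tau_j(E)\le C'\sqrt{\frac rw}\,\tau_{2r}(E),\qquad
\frac{\sqrt r\,\eta}{\rho}\le C'u_\ell\Big(\frac wm\Big)^{\frac12-\frac1{2q}}\|E\|,\qquad
\nu\sqrt{\frac{rm}j}\le C'nbu\|E\|.$$

Thus the first inequality of (2.3) holds with

$$\phi_0=C'u_\ell(w/m)^{\frac12-\frac1{2q}}+C'nbu,\qquad\delta_0=C'\sqrt{r/w}.$$

For $C$ large enough, we have $\delta_0\le1$ and $2\phi_0+39bu\le\phi$. The right-hand side of (3.12) is then at most $\|E\|$, so $\|G\|\le\|A\|+\|E\|\le4\|E\|$.

The call fails with probability at most $(3q+3)e^{-j}\le6qe^{-w/C}$. Take a union bound over the $k$ calls and apply Theorem 2.2. The estimate $(1+2\delta_0)/(1-\phi)\le1+4\delta_0+2\phi$ gives (3.11). ∎

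Theorem 3.3 also gives a guarantee at a prescribed accuracy $\varepsilon$. Let $0<\delta<1$ and $r\ge\operatorname{Rank}(X,(1-\delta)\varepsilon)$. Suppose in addition that $C\sqrt{r/w}+2\phi\le\delta/2$ and $Cbu\le\delta\varepsilon/4$. Then (3.11) gives $\|X-F_k\|\le\varepsilon\|X\|$ after

$$k=\left\lceil\frac{\log(4/(\delta\varepsilon))}{\log(1/\phi)}\right\rceil \tag{3.13}$$

calls. A width $w=O(r/\delta^2+\log(kq))$ suffices for the condition on $r/w$ and for a constant probability of success.

### 3.3. Complexity analysis

We first count the extra words. Consider an integer entry $z$ of $\mathrm{Round}(M)/h$ with $J+1$ digits, $J\ge1$. Then $2^{-t}|z|\ge2^{t(J-1)}\ge J$. Every entry therefore needs at most

$$1+2^{-t}|z|\le\frac32+\frac{|M_{ab}|\sqrt{n_1n_2}}{\|M\|}$$

words. The matrix of word counts thus has Frobenius norm at most $\frac52\sqrt{n_1n_2}$.

Let $L_1$ and $L_2$ be the count matrices of two operands of sizes $n_1\times n_2$ and $n_2\times n_3$. The number of word multiplications in their product is

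$$\mathbf 1^TL_1L_2\mathbf 1\le\sqrt{n_1n_3}\,\|L_1\|\|L_2\|<7n_1n_2n_3.$$

This count treats the higher digits as sparse. Stored densely, they would occupy $O(1+\log(mn)/t)$ matrices per operand.

One refinement step therefore costs:

- fewer than $7(q+1)mnw$ low precision multiply–accumulate operations;
- one high precision residual, that is, about $2mnr$ flops, as in [2];
- $O(mn+qnw^2)$ further high precision operations, apart from digit extraction.

For fixed $q$ and $w=O(r)$, this has the same order as a step of [2] at rank $r$. The difference is in the number of bits of accuracy, $\log_2(1/\phi)$, guaranteed per step. When the high precision term is negligible, the bounds compare as follows.

| Result | Low precision products per step | Guaranteed bits per step |
|---|---|---|
| [2, Thm. 2.1] | depends on the kernel | at most $t-\log_2b_1$ |
| Theorem 3.3, $q=1$ | 2 | $t-O(1)$ |
| Theorem 3.3, $q=2$ | 3 | $t+\frac14\log_2(m/w)-O(1)$ |
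| Theorem 3.3, $q=\lfloor1+\ln(m/w)\rfloor$ | $O(1+\log(m/w))$ | $t+\frac12\log_2(m/w)-O(1)$ |

## 4. Application to tensor low-rank approximation

Let $X$ be a tensor. Let $\mathcal T$ be the set of tensors with prescribed rank bounds in the Tucker, tensor-train (TT), or hierarchical Tucker (HT) format, and put $\tau=\operatorname{dist}(X,\mathcal T)$. Choose an edge of the tensor network, with rank bound $r$. It defines an $m\times n$ unfolding, $m\le n$, in which every member of $\mathcal T$ has matrix rank at most $r$.

We run the matrix algorithm on this unfolding and convert the factors of $F_k$ to the tensor format once, in high precision. In exact arithmetic, SVD-based truncation of a tensor $F$ returns a member of $\mathcal T$ within $\sqrt{\bar d}\operatorname{dist}(F,\mathcal T)$ of $F$, where $\bar d$ is the number of inner edges [11, 15, 20]. We assume that the computed $T\in\mathcal T$ satisfies

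$$\|F_k-T\|\le\sqrt{\bar d}\,\operatorname{dist}(F_k,\mathcal T)+bu\|F_k\|. \tag{4.1}$$

**Corollary 4.1.** *Suppose that the hypotheses of Theorem 3.3 hold for the unfolding and that (4.1) holds. With the probability stated in that theorem, and for an absolute constant $C'$,*

$$\|X-T\|\le C'\sqrt{\bar d}\,\big(\tau+(\phi^k+bu)\|X\|\big).$$

*Proof.* Put $e=\|X-F_k\|$. We have $\operatorname{dist}(F_k,\mathcal T)\le\tau+e$, so

$$\|X-T\|\le\sqrt{\bar d}\,\tau+(1+\sqrt{\bar d})e+bu(\|X\|+e).$$

The best rank-$r$ error of the unfolding is at most $\tau$. Now apply (3.11). ∎

No stability assumption on a low precision tensor algorithm is needed. For a tensor of even order $d$ with modes of size $n_0$, the middle TT edge or a balanced HT root edge gives $m=n_0^{d/2}$. With the largest admissible $q$, the low precision part of $\phi$ is then $O(u_\ell\sqrt w\,n_0^{-d/4})$. For the Tucker format, the corollary applies with $m=n_0$.

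## 5. Optimality of the convergence rate

We now ask whether another use of rounded residuals could converge faster. A *$k$-step method* has no direct access to $X$. At each step it chooses an arbitrary matrix $F$ and receives $\mathrm{Round}(X-F)$ together with the spacing $h$. If $X=F$, it is told so. The random bits used by the rounding are fresh and hidden. The method may be adaptive and randomized, and its computation is unlimited. With exact high precision operations, the method of Theorem 3.3 belongs to this class.

The proof below bounds the sum of maximal likelihoods introduced by Shtarkov [23]. It is a probabilistic counterpart of cell counting for oversampled quantization [24].

**Theorem 5.1.** *Let $1\le r\le m$, $L=\lfloor m/r\rfloor$, and $2^{-2^n}\le\varepsilon<1/4$. Suppose that, for every $X\in\mathbb R^{m\times n}$ of rank at most $r$, a $k$-step method returns $F$ with $\|X-F\|\le\varepsilon\|X\|$ with probability at least $1/2$. Then*

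$$k\ge\frac{\log(1/(4\varepsilon))}{\log\big(Cu_\ell^{-1}\sqrt{L\ln(2L)}\big)}. \tag{5.1}$$

*Proof.* Let $D=rn$. For $x\in\mathbb R^D$, viewed as an $r\times n$ matrix, form $X(x)$ by repeating each row $L$ times and padding with zero rows. Then $X(x)$ has rank at most $r$, and $\|X(x)-X(x')\|=\sqrt L\|x-x'\|$.

Choose a maximal subset $\mathcal P$ of the unit ball with pairwise distances greater than $2\varepsilon$. A volume comparison gives $|\mathcal P|\ge(2\varepsilon)^{-D}$. For $x\in\mathcal P$, a successful output identifies $x$.

Let $p_x(y\mid F)$ be the probability of the answer $y$ to the query $F$, and set

$$S=\sup_F\sum_y\max_{x\in\mathcal P}p_x(y\mid F).$$

Fix the private randomness of the method. Each sequence of answers identifies at most one point. The sum over $x\in\mathcal P$ of the success probabilities is therefore at most

$$\sum_{y_1,\dots,y_k}\max_{x\in\mathcal P}\prod_{i=1}^kp_x(y_i\mid F_i)\le S^k,$$

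as we see by summing over $y_k$, then $y_{k-1}$, and so on. Averaging over the private randomness gives

$$\tfrac12(2\varepsilon)^{-D}\le S^k. \tag{5.2}$$

It remains to bound $S$. Fix $F$.

*The possible spacings.* At most one $x\in\mathcal P$ has $\|X(x)-F\|\le\varepsilon\sqrt L$, and it contributes at most $1$ to the sum. For the other points, the distances to $F$ differ by a factor of at most $1+2/\varepsilon$. By (3.1), these points produce at most $\log_2(1/\varepsilon)+5$ values of $h$.

*The possible cubes.* Fix $h$. Every $x$ producing it satisfies $\|X(x)-F\|\le h\sqrt{mn}/u_\ell$. Project $F$ onto the subspace of matrices $X(x)$ and use $m\le2Lr$. We find that these $x$ lie in a ball of radius $h\sqrt{2D}/u_\ell$.

The cubes of the grid $h\mathbb Z^D$ that meet this ball lie in a ball of radius $h\sqrt D(1+\sqrt2/u_\ell)$. A ball of radius $R\sqrt D$ in $\mathbb R^D$ has volume at most $(R\sqrt{2\pi e})^D$. Hence there are at most $(C/u_\ell)^D$ such cubes.

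*One cube.* Keep $h$ fixed and maximize the likelihood over an entire cube. The resulting sum factors over the $D$ coordinates, and the padding rows contribute a factor $1$. In one coordinate, after scaling by $h$, a number $\xi$ ranges over an interval $I$ of length $1$. We observe independent roundings of $\xi-a_1,\dots,\xi-a_L$, for fixed offsets $a_l$.

The joint probability $p_\xi(z)$ of these roundings is continuous and piecewise polynomial in $\xi$. Consequently,

$$\sum_z\sup_{\xi\in I}p_\xi(z)\le1+\int_I\sum_z|\partial_\xi p_\xi(z)|\,d\xi=1+\int_I\mathbb E\Big|\sum_{l=1}^Ls_l\Big|\,d\xi. \tag{5.3}$$

Here, if $f_l$ is the fractional part of $\xi-a_l$, the variable $s_l$ equals $1/f_l$ with probability $f_l$ and $-1/(1-f_l)$ otherwise. These variables are independent, with

$$\mathbb Es_l=0,\qquad\mathbb E|s_l|=2,\qquad\mathbb Es_l^2=\frac1{f_l(1-f_l)}.$$

Separate the indices for which $f_l$ is within $1/(2L)$ of $0$ or $1$. Each index has this property on a subset of $I$ of length $1/L$, so these indices contribute at most $2$ to the integral. By Cauchy–Schwarz, the others contribute at most

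$$\Big(L\int_{1/(2L)}^{1-1/(2L)}\frac{df}{f(1-f)}\Big)^{1/2}\le\sqrt{2L\ln(2L)}.$$

Thus (5.3) is at most $3+\sqrt{2L\ln(2L)}$.

Combining the three estimates, and using $\log_2(1/\varepsilon)\le2^D$, gives

$$S\le\big(Cu_\ell^{-1}\sqrt{L\ln(2L)}\big)^D.$$

Substitute this into (5.2) and take $D$th roots. ∎

Consider matrices of rank at most $r$ and exact high precision operations. If $r$ is at least of order $\log(kq)$, Theorem 3.3 applies with $w=O(r)$ once $m/r$ is large enough. With the largest $q$, it gains $t+\frac12\log_2(m/r)-O(1)$ bits per step. Theorem 5.1 allows at most

$$t+\tfrac12\log_2(m/r)+\tfrac12\log_2\ln(2m/r)+O(1)$$

bits per step. Both leading terms of the rate are therefore optimal in this model.

The proof also covers rounding to nearest, or stochastic rounding whose random thresholds are disclosed. In those cases each of the $L$ observations jumps at most once on a half-open unit interval. The sum in (5.3) is then at most $L+1$, and (5.1) holds with $L+1$ in place of $\sqrt{L\ln(2L)}$. Such a change can thus gain at most a factor of about two in the number of steps.

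## 6. Conclusion

The unit roundoff of the low precision does not limit the convergence rate of iterative refinement for LRA. Under the hypotheses of Theorem 3.3, stochastic rounding and high precision accumulation give a low precision contraction term as small as $O(u_\ell\sqrt{w/m})$, while all iterates keep the target rank. For $w$ of order $r$, this is optimal among methods using such rounded residuals, up to the square root of a logarithm.

Our constants are very large, and we make no claim about running times at practical sizes. Each step after the first still needs a high precision residual. It remains open to remove the logarithmic gap in the matrix case and to determine the optimal rate for tensor formats.
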